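# A short convergence proof for the inexact proximal stochastic gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the two main convergence theorems of Wang, Wang and Zhang for the inexact proximal stochastic gradient (IPSG) method, which cover strongly convex and general convex objectives. After affine functions are subtracted, every term of the objective attains its minimum at the same point. The gradient step and the proximal step can then be estimated separately, and the proximal error is handled by the triangle inequality. Both theorems follow from a single estimate for one outer iteration, with the original parameter ranges and equal or better constants. We also state a sampling condition that the original proof uses tacitly, and show that both theorems fail without it.

**Keywords** Convex composite optimization · Stochastic gradient · Variance reduction · Inexact methods · Complexity bound

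**Mathematics Subject Classification** 90C25 · 65K10

## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathbb R^d}\ P(w):=f(w)+h(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w).\tag{1.1}$$

Each $f_i:\mathbb R^d\to\mathbb R$ is convex and smooth, $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and convex, and $P$ has a minimizer $w_*$.

For large $n$, variance reduced methods solve (1.1) with few evaluations of the full gradient. Johnson and Zhang [4] introduced the SVRG method for $h\equiv0$ and strongly convex $f$, and Xiao and Zhang [12] extended it to composite objectives. Allen-Zhu and Yuan [1] removed strong convexity by letting the inner loops grow, which gives component gradient complexity $\mathcal O(n\log(1/\varepsilon)+L/\varepsilon)$. The methods of [1,12] solve their proximal subproblems exactly.

Schmidt, Le Roux and Bach [10] established rates for deterministic methods with inexact proximal steps. Wang, Wang and Zhang [11] combined such steps with variance reduction in the IPSG method. Their main results are [11, Theorem 3.2] for strongly convex $f$ and [11, Theorem 4.2] for general convex $f$. Later work includes an $\mathcal O(1/T)$ rate for a variant that also has gradient errors [5], and an accelerated inexact method for constrained problems [6].

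The analysis in [11] has to control two inner products.

The first pairs the gradient noise with the new iterate, which depends on that noise. Extending the argument of [12], it is estimated through two auxiliary exact proximal points. A recent short treatment of the exact method [3] uses Young's inequality instead. That argument takes steps $\eta\le1/(2L)$, whereas [11] allows steps up to $1/L$ when the batches are large.

The second pairs the proximal error with the displacement of the new iterate from $w_*$. For this term, [11] bounds the distance to $w_*$ along each sample path, using [10, Proposition 3] in the strongly convex case and [10, Lemma 1] in the general case. Each case then requires its own estimates of double sums of noise and error terms.

The proof below forms neither inner product. It needs no auxiliary proximal point, pathwise distance recursion or double sum of errors, and one lemma serves both cases. Apart from elementary convexity, the only external result it uses is the textbook inequality (2.4).

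Several ingredients are known. The variance estimate, including the subtraction of tangents from the $f_i$, comes from [4,12]. Comparing the gradient and proximal steps separately with their counterparts at $w_*$ is familiar from [2]; see also [9] for stochastic splitting methods. The use of the triangle inequality for proximal errors goes back to Rockafellar [8], and bounds shaped like (2.9) appear in [10]. The telescoping across growing inner loops is due to [1]. What we add is a nonnegative potential that contains all the objective gaps and to which the triangle inequality applies directly.

Section 2 recalls the method and proves the basic estimate. Sections 3 and 4 deduce the two theorems. Section 5, which the proofs do not use, gives an example concerning the sampling rule. Section 6 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. A subscript $\mathcal K$ indicates averaging over the current sample, conditionally on the past. For $z\in\operatorname{dom}h$, the set $\partial_\varepsilon h(z)$ consists of the vectors $g$ with $h(w)\ge h(z)+\langle g,w-z\rangle-\varepsilon$ for all $w$.

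## 2 The IPSG method for (1.1)

We use the notion of inexactness and the algorithm of [11].

**Definition 2.1** Let $\bar\varepsilon,\hat\varepsilon\ge0$. A point $z$ is an $(\bar\varepsilon,\hat\varepsilon)$-solution of $\min_w\{h(w)+\frac1{2\eta}\|w-y\|^2\}$ if, for some $u\in\mathbb R^d$,

$$\|u\|^2\le2\eta\bar\varepsilon\qquad\text{and}\qquad\frac{y-u-z}{\eta}\in\partial_{\hat\varepsilon}h(z).\tag{2.1}$$

**Algorithm 2.1** (IPSG)

**Input:** a point $w_0^1=\tilde w_0\in\operatorname{dom}h$, steps $\eta_k>0$, loop lengths $m_k$, batch sizes $s_k$, and tolerances $\bar\varepsilon_t^k,\hat\varepsilon_t^k$.

For $k=1,2,\dots$:

1. Compute $\nabla f(\tilde w_{k-1})$.
2. For $t=1,\dots,m_k$, draw $\mathcal K\subseteq\{1,\dots,n\}$ of size $s_k$ and form
$$v_{t-1}^k=\nabla f(\tilde w_{k-1})+\frac1{s_k}\sum_{i\in\mathcal K}\big(\nabla f_i(w_{t-1}^k)-\nabla f_i(\tilde w_{k-1})\big).$$
Let $w_t^k$ be an $(\bar\varepsilon_t^k,\hat\varepsilon_t^k)$-solution for $\eta=\eta_k$ and $y=w_{t-1}^k-\eta_kv_{t-1}^k$.
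3. Set $\tilde w_k=\frac1{m_k}\sum_{t=1}^{m_k}w_t^k$, and choose $w_0^{k+1}$ as specified in Sect. 3 or Sect. 4.

We work under two assumptions.

**AS.1** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**AS.2** Conditionally on the past, each index belongs to $\mathcal K$ with probability $s_k/n$, and for all $a_1,\dots,a_n\in\mathbb R^d$,

$$\operatorname{Var}_{\mathcal K}\Big(\frac1{s_k}\sum_{i\in\mathcal K}a_i\Big)\le\frac1{s_kn}\sum_{i=1}^n\|a_i\|^2.\tag{2.2}$$

*Remark 2.1* The algorithm in [11] prescribes only the inclusion probabilities. However, the proof of [11, Lemma 2.1] relies on (2.2), which it obtains by discarding the cross terms between distinct indices. Section 5 shows that both theorems of [11] are false if only the inclusion probabilities are assumed.

The concrete sampling rule in [11] draws one index independently from each of $s_k$ equal groups. It satisfies (2.2) because the variances of independent draws add. A uniformly random subset also satisfies (2.2), by the variance formula for sampling without replacement. For $s_k=1$ the condition is automatic.

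We abbreviate $\varepsilon_t^k=\bar\varepsilon_t^k+\hat\varepsilon_t^k$ and

$$G_k=\mathbb E[P(\tilde w_k)]-P(w_*),\qquad c_k=\frac{2\eta_kL}{s_k},\qquad e_k=\sum_{t=1}^{m_k}\varepsilon_t^k,\qquad\sigma_k=\sum_{t=1}^{m_k}\sqrt{\bar\varepsilon_t^k}.$$

**Normalization.** Translate so that $w_*=0$, and replace $f_i$ and $h$ by

$$f_i(w)-f_i(0)-\langle\nabla f_i(0),w\rangle\qquad\text{and}\qquad h(w)-h(0)+\langle\nabla f(0),w\rangle.$$

This changes $P$ by a constant and preserves smoothness and strong convexity. It subtracts the original $\nabla f(0)$ from $v_{t-1}^k$, so it adds that vector to both sides of the inclusion in (2.1). The same iterates are therefore a run of the algorithm on the new problem.

The new $f_i$ are nonnegative by convexity. The new $h$ is nonnegative by the optimality condition $-\nabla f(0)\in\partial h(0)$ of the original problem. In the proofs of Sects. 2–4 we may thus assume

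$$w_*=0,\qquad f_i\ge f_i(0)=0,\qquad h\ge h(0)=0.\tag{2.3}$$

Every convex $\phi$ with an $L$-Lipschitz gradient satisfies [7, Theorem 2.1.5]

$$\frac1{2L}\|\nabla\phi(x)-\nabla\phi(x')\|^2\le\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle\le\frac L2\|x-x'\|^2.\tag{2.4}$$

Taking one of the two points to be $0$ gives

$$\|\nabla f_i(x)\|^2\le2Lf_i(x),\qquad f(x)+\frac{\|\nabla f(x)\|^2}{2L}\le\langle\nabla f(x),x\rangle,\qquad f(x)\le\frac L2\|x\|^2.\tag{2.5}$$

The first lemma estimates the two halves of an inner iteration.

**Lemma 2.1** *Assume* **AS.1**, **AS.2**, *(2.3) and $\eta=\eta_k\le1/L$. Write $x=w_{t-1}^k$, $y=x-\eta v_{t-1}^k$ and $z=w_t^k$, and let $u$ be as in (2.1). Then*

$$\frac{\mathbb E_{\mathcal K}\|y\|^2}{2\eta}\le\frac{\|x\|^2}{2\eta}-(1-c_k)f(x)+c_kP(\tilde w_{k-1}),\tag{2.6}$$

$$\frac{\|z\|^2}{2\eta}+h(z)\le\frac{\|y-u\|^2}{2\eta}+\hat\varepsilon_t^k.\tag{2.7}$$

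*Proof* The vector $v=v_{t-1}^k$ has conditional mean $\nabla f(x)$, so

$$\frac{\mathbb E_{\mathcal K}\|y\|^2}{2\eta}=\frac{\|x\|^2}{2\eta}-\Big(\langle\nabla f(x),x\rangle-\frac\eta2\|\nabla f(x)\|^2\Big)+\frac\eta2\operatorname{Var}_{\mathcal K}v.$$

The bracket is at least $f(x)$, by (2.5) and $\eta\le1/L$. By (2.2), $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and (2.5),

$$\operatorname{Var}_{\mathcal K}v\le\frac1{s_kn}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(\tilde w_{k-1})\|^2\le\frac{4L}{s_k}\big(f(x)+f(\tilde w_{k-1})\big).$$

Since $f\le P$, this proves (2.6). For (2.7), test the inclusion in (2.1) at $w=0$:

$$h(z)-\hat\varepsilon_t^k\le\frac{\langle y-u,z\rangle-\|z\|^2}{\eta}\le\frac{\|y-u\|^2-\|z\|^2}{2\eta}.\qquad\square$$

The second lemma is the estimate from which both theorems follow.

**Lemma 2.2** *Under the assumptions of Lemma 2.1, let $0<\lambda\le1-c_k$ and*

$$\Phi(w)=\frac{\|w\|^2}{2\eta_k}-\lambda f(w).\tag{2.8}$$

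*Then $\Phi\ge0$ and*

$$\mathbb E\Phi(w_{m_k}^k)+\lambda m_kG_k\le\bigg[\Big(\mathbb E\Phi(w_0^k)+c_km_kG_{k-1}+\sum_{t=1}^{m_k}\hat\varepsilon_t^k\Big)^{1/2}+\sigma_k\bigg]^2.\tag{2.9}$$

*Proof* The last inequality in (2.5) gives $\Phi\ge0$. Drop the index $k$ where possible, and put $B_t=\mathbb E\Phi(w_{t-1})+cG_{k-1}$. By (2.6), at step $t$ we have $\mathbb E\|y\|^2/(2\eta)\le B_t$. Moreover,

$$\Phi(z)+\lambda P(z)=\frac{\|z\|^2}{2\eta}+\lambda h(z),$$

which is at most the left side of (2.7) because $h\ge0$. The triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, applied to $y-u$, therefore gives

$$\mathbb E\Phi(w_t)+\lambda\mathbb EP(w_t)\le\big(\sqrt{B_t}+\sqrt{\bar\varepsilon_t}\big)^2+\hat\varepsilon_t.\tag{2.10}$$

This holds however $u$ depends on the sample. Inductively, it also shows that the expectations involved are finite.

For $0\le t\le m$ define

$$V_t=\mathbb E\Phi(w_t)+\lambda\sum_{j=1}^t\mathbb EP(w_j)+\sum_{j=t+1}^m\big(cG_{k-1}+\hat\varepsilon_j\big).$$

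All terms are nonnegative, so $B_t\le V_{t-1}$ for $1\le t\le m$. By (2.10),

$$V_t\le V_{t-1}+2\sqrt{B_t\bar\varepsilon_t}+\bar\varepsilon_t\le\big(\sqrt{V_{t-1}}+\sqrt{\bar\varepsilon_t}\big)^2.$$

Hence $\sqrt{V_m}\le\sqrt{V_0}+\sigma_k$. Convexity of $P$ gives $mG_k\le\sum_{j=1}^m\mathbb EP(w_j)$, and (2.9) follows. $\square$

## 3 Convergence in the strongly convex case

In this section each inner loop starts from the preceding average: $w_0^{k+1}=\tilde w_k$.

**Theorem 3.1** *Assume* **AS.1** *and* **AS.2**. *Let $f$ be $\mu$-strongly convex, and let*

$$\eta_k\le\min\Big\{\frac{s_k}{40L},\frac1L\Big\},\qquad m_k\ge\frac{20}{\mu\eta_k}.$$

*Then*

$$G_k\le\frac4{19}G_{k-1}+\frac{40}{19}e_k.\tag{3.1}$$

*In particular, for every $\theta>1$ and $\gamma=(1+6\theta)/(7\theta)$,*

$$G_k\le\gamma^kG_0+\frac52\sum_{i=1}^k\sum_{t=1}^{m_i}\varepsilon_t^i\,\gamma^{k-i+1}.\tag{3.2}$$

*Proof* Since $c_k\le1/20$, Lemma 2.2 applies with $\lambda=19/20$. Strong convexity gives $P(w)\ge\frac\mu2\|w\|^2$, so

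$$\mathbb E\Phi(w_0^k)\le\frac{\mathbb E\|\tilde w_{k-1}\|^2}{2\eta_k}\le\frac{G_{k-1}}{\mu\eta_k}\le\frac{m_k}{20}G_{k-1}.$$

The Cauchy–Schwarz inequality gives $\sum_t\hat\varepsilon_t^k+\sigma_k^2\le m_ke_k$. Using $(a+b)^2\le2a^2+2b^2$ in (2.9), we obtain

$$\frac{19}{20}m_kG_k\le\frac{m_k}5G_{k-1}+2m_ke_k,$$

which is (3.1). As $\gamma>6/7$, we have $4/19<\gamma$ and $40/19<15/7<5\gamma/2$. Induction on $k$ gives (3.2). $\square$

*Remark 3.1* Inequality (3.2) is the conclusion of [11, Theorem 3.2]. That theorem assumes $m_k>20\theta/(\mu\eta_k)$ and $\bar\varepsilon_t^k=\varepsilon_t^k(1-\sqrt{\mu\eta_k})^{t-1}$. Here the tolerance may be split between $\bar\varepsilon_t^k$ and $\hat\varepsilon_t^k$ in any way, and the contraction factor improves from $\gamma>6/7$ to $4/19$.

## 4 Convergence in the general convex case

Now each inner loop starts from the preceding last iterate, and the loops grow:

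$$w_0^{k+1}=w_{m_k}^k,\qquad m_k=(1+\theta_k)m_{k-1},\qquad\theta_k>0,$$

where $m_0$ is a positive integer.

**Theorem 4.1** *Assume* **AS.1** *and* **AS.2**. *Let $\{s_k\}$ be nondecreasing, let $\eta_k=\eta\le1$, and suppose that for all $k$ and $t$,*

$$\eta<\min\Big\{\frac{s_k}{16L(\theta_k+2)},\frac1L\Big\},\qquad\bar\varepsilon_t^k\le\varepsilon_t^k(1-\sqrt\eta)^{t-1}.\tag{4.1}$$

*Then*

$$G_k\le\Big(a_0+\frac{10\eta^{-1}+5}{m_0}\sum_{i=1}^k(1+\sqrt\eta)^{-i}\sum_{t=1}^{m_i}\varepsilon_t^i\Big)\prod_{j=1}^k\frac{1+\sqrt\eta}{1+\theta_j},\tag{4.2}$$

*where*

$$a_0=\Big(1+\frac{16\eta L}{m_0(s_1-16\eta L)}\Big)G_0+\frac{s_1\|w_0^1-w_*\|^2}{2\eta m_0(s_1-16\eta L)}.$$

*Proof* Take $\lambda=1-c_1$. Since $c_k\le c_1$, Lemma 2.2 applies with the same $\Phi$ for every $k$. By (4.1), $c_k(\theta_k+2)<1/8$. Hence $\lambda>1/2$ and $c_km_k\le\lambda m_{k-1}$. With

$$U_k=\mathbb E\Phi(w_0^{k+1})+\lambda m_kG_k,$$

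inequality (2.9) gives

$$U_k\le\big(\sqrt{U_{k-1}+e_k}+\sigma_k\big)^2.\tag{4.3}$$

Put $r=\sqrt\eta\le1$. By the Cauchy–Schwarz inequality and (4.1),

$$\sigma_k^2\le e_k\sum_{t\ge1}(1-r)^{t-1}=e_k/r.\tag{4.4}$$

Using $(a+b)^2\le(1+r)(a^2+b^2/r)$ in (4.3), we obtain

$$U_k\le(1+r)\big(U_{k-1}+(1+\eta^{-1})e_k\big)\le(1+r)U_{k-1}+\lambda(10\eta^{-1}+5)e_k.$$

Therefore

$$\lambda m_kG_k\le U_k\le(1+r)^k\Big(U_0+\lambda(10\eta^{-1}+5)\sum_{i=1}^k(1+r)^{-i}e_i\Big).$$

Divide by $\lambda m_k=\lambda m_0\prod_{j=1}^k(1+\theta_j)$. This proves (4.2), because

$$\frac{U_0}{\lambda m_0}\le G_0+\frac{s_1\|w_0^1\|^2}{2\eta m_0(s_1-2\eta L)}\le a_0.\qquad\square$$

*Remark 4.1* With equality in the tolerance condition of (4.1), this is [11, Theorem 4.2]. The restriction $\eta\le1$ is implicit there, since $m_1\ge2$ and the tolerance $\bar\varepsilon_2^1=\varepsilon_2^1(1-\sqrt\eta)$ is positive. Corollaries 3.3 and 4.3 of [11] are derived by inserting particular tolerances into (3.2) and (4.2), so their derivations are unchanged.

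The factor $(1+\sqrt\eta)^k$ arises only from putting (4.3) into the form used in [11]. Keeping the square roots removes it.

**Corollary 4.2** *Under the assumptions of Theorem 4.1,*

$$G_k\le\frac1{m_k}\Big(\sqrt{m_0a_0}+3\eta^{-1/4}\sum_{i=1}^k\sqrt{e_i}\Big)^2.$$

*Proof* By (4.3) and (4.4), $\sqrt{U_k}\le\sqrt{U_{k-1}}+2\eta^{-1/4}\sqrt{e_k}$. Sum these inequalities, and use $\lambda m_kG_k\le U_k$, $U_0\le\lambda m_0a_0$ and $2/\sqrt\lambda<3$. $\square$

*Remark 4.2* Suppose $L\ge1$ and $\varepsilon_t^k\le\alpha^{k+t}$ with $\alpha\in(0,1)$. Take $s_k=\theta_k=1$, $\eta=1/(49L)$ and $m_0=\lceil L\rceil$. Corollary 4.2 gives $G_k\le C2^{-k}$, where $C$ depends only on $G_0$, $\|\tilde w_0-w_*\|$ and $\alpha$. The first $k$ outer iterations use $nk+2\sum_{i\le k}m_i$ component gradients. Accuracy $\varepsilon$ therefore costs

$$\mathcal O\Big(n\log\frac1\varepsilon+\frac L\varepsilon\Big)$$

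component gradients, as for the exact method of [1]. The bound [11, (4.29)] for these tolerances has $L/\varepsilon^\tau$, with $\tau>1$, in place of $L/\varepsilon$.

## 5 An example

We show that (3.2) and (4.2) can fail, under the parameter conditions of [11], if (2.2) is omitted.

Let $d=1$, $h\equiv0$ and $n=10s$. Split the indices into ten blocks of size $s$, and let $\mathcal K$ be a uniformly random block, drawn afresh at each step. Each index is then chosen with probability $s/n$. Put $p=1/10$, $\delta=10^{-4}$ and

$$f_i(x)=\frac{b_i}2(1-x)_+^2+\delta x+\frac\mu2x^2,$$

where $b_i=1$ on the first block and $b_i=0$ elsewhere. Take $L=1+\mu$, $\eta=1/(1+2\mu)$ and $\tilde w_0=0$. Since $f\ge0$, we have $G_0\le f(0)=0.05$.

Solve all subproblems exactly, which is admissible for any tolerances. In the first inner loop, a point $x\ge0$ moves to $x-\eta v$, where

$$v=b\min\{x,1\}+\mu x-p+\delta,\qquad b\sim\operatorname{Bernoulli}(p).$$

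The iterates stay in $[0,p/\mu]$, we have $|v|\le2$, and their law does not depend on $s$. Also $\mathbb E[v\mid x]=f'(x)=\delta+\mu x-p(1-x)_+$.

Write $M[g]$ for the limit of $\frac1m\sum_{t<m}\mathbb E\,g(w_t^1,v_t^1)$ along a sequence $m\to\infty$ on which the finitely many averages below converge. Telescoping gives $M[(x-\eta v)^j]=M[x^j]$. For $j=1,2,3$ this yields, respectively,

$$\begin{aligned}
pM[\min\{x,1\}]&=p-\delta-\mu M[x],\\
\eta M[v^2]=2M[xf'(x)]&\le2\delta M[x]+2\mu M[x^2],\\
3\delta M[x^2]-3p\le3M[x^2f'(x)]&=3\eta M[xv^2]-\eta^2M[v^3]\le12M[x]+8.
\end{aligned}$$

Since $M[x]^2\le M[x^2]$, the third line bounds $M[x]$ and $M[x^2]$ uniformly in $\mu$. The conditional variance of $v$ and Jensen's inequality give $M[v^2]\ge p(1-p)M[\min\{x,1\}]^2$. The first two lines then imply

$$\liminf_{\mu\to0}\ \delta M[x]\ge\frac{p(1-p)}2\Big(1-\frac\delta p\Big)^2>0.0449.$$

Now $f(x)\ge\delta x$ and $\min f\le f(1)=\delta+\mu/2$, so $G_1\ge\delta\,\mathbb E\tilde w_1-\delta-\mu/2$. Hence, for a small fixed $\mu$, we have $G_1>0.044$ for arbitrarily large $m_1$.

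For $s=40$, $\theta=8$ and tolerances tending to zero, (3.2) would give $G_1\le\frac78G_0\le0.04375$. For $m_0=1$, $s=16(m_1+1)$ and $e_1\le1$, (4.2) would give $G_1=\mathcal O(1/m_1)$. Both conclusions are false.

## 6 Conclusion

Both main theorems of [11] follow from the estimate (2.9), under the sampling condition that their original proof also uses. Once $f$ and $h$ are normalized to be nonnegative and to vanish at a solution, each inexact proximal step raises the square root of the potential $V_t$ by at most $\sqrt{\bar\varepsilon_t^k}$. The same estimate removes the prescribed splitting of the tolerances in the strongly convex case. In the general convex case, with geometrically decreasing tolerances, it recovers the component gradient complexity of the exact method.

## References

1. Allen-Zhu, Z., Yuan, Y.: Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. In: ICML, pp. 1080–1089 (2016)
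2. Defazio, A., Bach, F., Lacoste-Julien, S.: SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. In: NIPS, pp. 1646–1654 (2014)
3. Fareed, K., Lodhi, A.: Variance reduction note 7: the convergence of Prox-SVRG. arXiv:2612.09832 (2026)
4. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. In: NIPS, pp. 315–323 (2013)
5. Li, X., Xu, Y., Wang, J.H., Wang, X., Lui, J.C.S.: Decentralized stochastic proximal gradient descent with variance reduction over time-varying networks. arXiv:2112.10389 (2021)
6. Lu, Z., Xiao, Y.: An inexact stochastic variance-reduced gradient method for constrained convex finite-sum optimization. arXiv:2611.23221 (2026)
7. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
8. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**(5), 877–898 (1976)
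9. Salim, A., Condat, L., Mishchenko, K., Richtárik, P.: Dualize, split, randomize: toward fast nonsmooth optimization algorithms. arXiv:2004.02635 (2020)
10. Schmidt, M., Le Roux, N., Bach, F.: Convergence rates of inexact proximal-gradient methods for convex optimization. In: NIPS (2011). arXiv:1109.2415
11. Wang, X., Wang, S., Zhang, H.: Inexact proximal stochastic gradient method for convex composite optimization. Comput. Optim. Appl. **68**, 579–618 (2017)
12. Xiao, L., Zhang, T.: A proximal stochastic gradient method with progressive variance reduction. SIAM J. Optim. **24**(4), 2057–2075 (2014)
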